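# Strongly subquadratic descriptions of accurate correlated equilibria are as hard to find as Nash equilibria.

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an $m\times m$ game, a Nash equilibrium is a correlated equilibrium that lies in the family of product distributions, which has $2m-2$ parameters. Linear programming finds a correlated equilibrium efficiently, but uses $m^2$ parameters. We prove that the exponent 2 cannot be lowered by any parametrization, unless PPAD has randomized polynomial-time algorithms. There is a constant $C$ such that the following holds for every fixed $\delta>0$ and every efficiently computable accuracy $\varepsilon\le m^{-C}$. Fix in advance any family of distributions whose members have descriptions of $m^{2-\delta}\log(1/\varepsilon)$ bits. Then finding an $\varepsilon$-correlated equilibrium in that family is PPAD-hard under randomized reductions. We first show that an algorithm for any concise family yields equilibria of low approximate rank. We then show that approximate rank $m^{1-\delta}$ is PPAD-hard at inverse-polynomial accuracy.

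## 1. Introduction

Every finite game has a Nash equilibrium [1], but finding one is PPAD-complete even for two players [2, 3]. The correlated equilibria of Aumann [4] form a polytope and can be found by linear programming. Yaji and Bhatnagar [5] use the fact that Nash equilibria are exactly the correlated equilibria that are product distributions. Their objective adds a convex penalty for violated incentive constraints to a penalty for leaving the product family. They prove that projected gradient descent reaches partial optima, and leave convergence to equilibria open.

In that formulation, all the non-convexity comes from a family of distributions that does not depend on the game. This suggests replacing the family by a larger one, such as low-rank matrices or the outputs of a neural network. One would give up independence but keep a short description. Can some choice of family make the problem tractable?

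Earlier lower bounds treat particular families, chiefly mixtures of few products. Such mixtures are hard to find in Markov games [6] and in extensive-form games [7]. For bimatrix games, Anagnostides, Kalavasis and Sandholm [8] rule out uniform mixtures of $m^{1-o(1)}$ products for a class of sum-of-squares algorithms. The paper [9] proves PPAD-hardness for a fixed number of products; for two-player correlated equilibria it assumes the PCP-for-PPAD conjecture. Equilibria of polynomial support are PPAD-hard in concave games [10], and equilibria of small support need not exist in bimatrix games [11]. We know of no earlier hardness result that covers all concise families.

In this paper we show that no family with $m^{2-\delta}$ parameters is tractable at a sufficiently small inverse-polynomial accuracy, unless PPAD has randomized polynomial-time algorithms (Theorem 6.2). Parameters are counted by description length, and the reduction uses nothing about the family except its size. At this accuracy every game has an equilibrium described by $O(m\log m)$ bits, yet an efficient algorithm needs almost $m^2$ bits. As a step, we prove PPAD-hardness for approximate rank $m^{1-\delta}$ by a deterministic reduction (Theorem 6.1). The low-rank factors may have arbitrary signs, which our argument requires. Both exponents are optimal.

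Several ingredients are borrowed. Repeating a hard game until the correlation is used up is the approach of [6, 7], and the entropy step is that of correlation rounding [12]. Quadratic imitation payoffs appear in [13]. The monitors of section 3 extend the hide-and-seek gadgets of [2, 3]. We also use the expanders of [14], in the linear form observed in [15].

Section 2 fixes notation and states two known results. Section 3 reduces arbitrary families to low rank. Section 4 constructs the hard game, and section 5 proves its properties. Section 6 contains the hardness theorems, and section 7 lists open questions.

## 2. Definitions and notations.

A game has a row player and a column player, with rational payoffs $u^1,u^2$ in $[-1,1]$. A joint distribution $p$ is viewed as a matrix. It is an **$\varepsilon$-correlated equilibrium** ($\varepsilon$-CE) if
$$\sum_b p(a,b)\big(u^1(a',b)-u^1(a,b)\big)\le\varepsilon\quad\text{for all rows }a,a',$$
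and likewise for the column player. A player with at most $m$ actions then gains at most $m\varepsilon$ from any rule, possibly randomized, for replacing recommended actions.

The distance between two matrices is their largest entrywise difference. We write $\operatorname{rank}_\varepsilon(p)$ for the least rank of a real matrix within distance $\varepsilon$ of $p$.

A **codebook** is a finite set $\mathcal C$ of real $m\times m$ matrices. Its **length** is $\log_2|\mathcal C|$.

In a two-action polymatrix game with $n$ players and edge payoffs in $[0,1]$, a mixed profile is a point $x\in[0,1]^n$. The advantage of action 1 for player $v$ is
$$g_v(x)=\sum_{v'}g_{vv'}(x_{v'}),$$
where each $g_{vv'}:[0,1]\to[-1,1]$ is affine. The regret of $v$ is $\operatorname{reg}_v(x)=\max_{\tau\in\{0,1\}}(\tau-x_v)g_v(x)$.

**Fact 2.1** (Rubinstein [16])**:** For some constant $\varepsilon_0>0$, it is PPAD-hard to find $x$ with $\operatorname{reg}_v(x)\le\varepsilon_0$ for all $v$.

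**Fact 2.2** (Guruswami, Umans and Vadhan [14, Theorem 3.3])**:** Let $q,h$ be powers of two and let $E$ be an irreducible polynomial of degree $T$ over $\mathbb F_q$. For $o\in\mathbb F_q$ and a polynomial $z$ of degree less than $T$, put
$$\psi_o(z)=\big((z^{h^i}\bmod E)(o)\big)_{0\le i<u}.$$
Every set $S$ of at most $h^u$ such polynomials produces at least $(q-Thu)|S|$ distinct pairs $(o,\psi_o(z))$.

The map $\psi_o$ is additive, because $h$ is a power of the characteristic. The polynomial $E$ can be found in deterministic polynomial time [17].

## 3. Flow games.

In this section we show how incentives can impose linear equations on a correlated equilibrium. We then use this to reduce arbitrary codebooks to low rank.

In a **flow game**, player $i$ has a set $A^i$ of *moves*, partitioned into a set $\mathcal N^i$ of *nodes*. Each move $a$ has a transition distribution $\kappa^i(\cdot\mid a)$ on $\mathcal N^i$. The payoffs are $U^i:A^1\times A^2\to[-1,1]$. Put
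$$D^i(I,a)=\mathbf 1[a\in I]-\kappa^i(I\mid a).$$
A distribution $Q$ on $A^1\times A^2$ is an **$\eta$-solution** if:

- all entries of $D^1Q$ and $Q(D^2)^{\mathsf T}$ have absolute value at most $\eta$;
- the $\eta$-CE inequalities hold for each pair of moves in the same node.

For $\beta>0$, the **monitored game** $\Gamma_\beta$ has action sets $A^1\cup\mathcal N^2$ and $A^2\cup\mathcal N^1$. Playing a node of the opponent is called *monitoring*. For $a\in A^1$, $b\in A^2$, $I\in\mathcal N^1$ and $J\in\mathcal N^2$, define
$$u^1(a,b)=\beta+\beta^2U^1(a,b),\qquad u^1(a,I)=\beta-\mathbf 1[a\in I],$$
$$u^1(J,b)=D^2(J,b),\qquad u^1(J,I)=-1.$$
Define $u^2$ symmetrically.

**Lemma 3.1:** Suppose each player has at most $m$ actions in $\Gamma_\beta$, and $\beta\le1/(100m)$. Then every $\beta^4$-CE $p$ gives mass at least $1-8\beta$ to $A^1\times A^2$, and its normalized restriction to this set is a $7m\beta$-solution.

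**Proof :** Every replacement rule gains at most $\beta^3$. Let $\mu_i$ be the probability that player $i$ monitors, and put
$$w_1=\sum_{J,b}p(J,b)D^2(J,b),\qquad w_2=\sum_{a,I}p(a,I)D^1(I,a).$$

Let the row player replace each move $a$ by a move in a node drawn from $\kappa^1(\cdot\mid a)$. This gains exactly $w_2$ against monitors and loses at most $2\beta^2$ against moves. Hence $w_2\le3\beta^2$, and symmetrically $w_1\le3\beta^2$.

Replacing every monitor by a fixed move gains player $i$ at least $(\beta-\beta^2)\mu_i-w_i$. Hence $\mu_i\le4\beta$.

Replacing one move $a$ by the monitor $J$ gives
$$\sum_bp(a,b)D^2(J,b)\le\beta^4+\beta+\beta^2+(1+\beta)\mu_2\le6\beta.$$
The left sides sum to zero over $J$, so each has absolute value at most $6m\beta$.

Finally, two moves in one node earn the same against every monitor. Their incentive inequality for $U^1$ therefore holds with error $\beta^2$. The column player is treated in the same way, and normalizing completes the proof. $\blacksquare$

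The next theorem attaches a random linear map to a game. An equilibrium of high rank would reveal too much about this map to have a short description.

**Theorem 3.1:** Let $G$ be a $d\times d$ game, let $m=2d+1$, and let $\xi\le1/(100m^3)$ be a power of $1/2$. One can sample an $m\times m$ game $G'$, in time polynomial in the size of $G$ and $\log(1/\xi)$, with the following property.

Fix an integer $r$ and a codebook with $|\mathcal C|\le\xi^{-rd}$. With probability at least $1-\xi^d$, every $\xi^{16}$-CE of $G'$ within distance $\xi^{16}$ of $\mathcal C$ yields, by restriction and normalization, a $\xi$-CE $\bar p$ of $G$ with $\operatorname{rank}_\xi(\bar p)\le r$.

**Proof :** Draw a $d\times d$ matrix $\Theta$ with independent entries, uniform on $\{0,\xi,\dots,1-\xi\}$. Build a flow game in which each player's actions in $G$ form one node. Give the row player $d$ extra nodes, each with one move. From an action $a$ of $G$, the row player goes to extra node $j$ with probability $\Theta_{ja}/d$ and otherwise stays. Extra moves lead back to the original node. The payoffs are those of $G$, and both are zero when an extra move is played. Let $G'=\Gamma_\beta$ with $\beta=\xi^4$.

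Take an equilibrium as in the statement, close to $c\in\mathcal C$. Lemma 3.1 gives a solution with two $d\times d$ blocks: $Q_1$ on the original rows and $Q_2$ on the extra rows. The block $Q_2$ is within $7m\beta$ of $\Theta Q_1/d$. Hence $Q_1$ has mass at least $1/3$, and its normalization $\bar p$ is a $\xi$-CE of $G$.

The corresponding blocks $c_1,c_2$ of $c$ are within $11\beta$ of $Q_1,Q_2$. Every row $\Theta_j$ therefore satisfies
$$\|\Theta_jc_1-d\,(c_2)_j\|_2\le15m^{5/2}\beta\le\xi^3/3.\tag{1}$$

Call $c$ *wide* if $c_1$ has a sequence of $r+1$ rows, each at Euclidean distance more than $\xi^2$ from the span of the earlier ones. If $c$ is not wide, greedy selection shows that $c_1$ is within $\xi^2$ of a matrix of rank at most $r$. Then $\operatorname{rank}_\xi(\bar p)\le r$.

Now fix a wide $c$, and fix the entries of $\Theta_j$ outside those $r+1$ positions. At most one choice of the remaining entries satisfies (1). Indeed, two choices give vectors $\Theta_jc_1$ more than $\xi\cdot\xi^2$ apart, as one sees from the last position at which they differ. So (1) holds for all $j$ with probability at most $\xi^{(r+1)d}$. A union bound over $\mathcal C$ finishes the proof. $\blacksquare$

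## 4. The hard game.

In this section we turn a polymatrix game with $n$ players into a flow game.

The two players repeatedly name a polymatrix profile, one coordinate at a time, and are paid for naming similar numbers. If the past numbers predict the next profile, that profile will be an approximate Nash equilibrium. Otherwise the history gains entropy. The players cannot store the history, so they compare fingerprints of it. When it has gained enough entropy, they copy a digest of it into a permanent label. The labels eventually force the rank to be large.

### 4.1 Parameters

Fix an integer $k\ge2$. By adding dummy players, assume that $n$ is a power of two and is large in terms of $k$. Put
$$T=n^5,\qquad B_k=20k^2,\qquad B_i=10\cdot20^{B_{i+1}}B_{i+1}\ \ (i<k),\qquad B=\sum_{i=1}^kB_i.$$
A **type** is a pair $(i,l)$ with $1\le i\le k$ and $0\le l<B_i$. Order the $B$ types lexicographically, and put
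$$N_{1,0}=T^{4B+5},\quad N_{i,l}=N_{i,0}^{20^l},\quad W_i=N_{i,0}^{20^{B_i}},\quad N_{i+1,0}=W_i^{10}.$$
The number $\Lambda=W_i^{B_i}$ does not depend on $i$. All these numbers are polynomial in $n$.

When $(i,l)$ is the $c$-th type, we abbreviate
$$N=N_{i,l},\quad W=W_i,\quad H=N^3,\quad K=W^2N^{12},\quad\gamma=T^{-4(B+1-c)},\quad\Delta=\frac1{5HW}.$$
We shall often use
$$T^4\le1/\gamma\le N/T^5,\qquad N^{20}\le W\le\Lambda^{1/80}.$$

A *shift* $\theta\in\{0,\dots,H-1\}$ turns $x\in[0,1]$ into the *symbol* $\lceil Wx-\theta/H\rceil\in\{0,\dots,W\}$. The symbol differs from $Wx$ by less than 1, and the symbols for two shifts differ by at most 1. The *breakpoints* of $\theta$ are the points of $(\mathbb Z+\theta/H)/W$. Breakpoints of different shifts are at least $5\Delta$ apart.

Regard a string $z$ of at most $T$ symbols as the coefficients of a polynomial, by injecting the symbols into the relevant field. We use two hashes.

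- The **fingerprint** is $\phi_j(z)=z(j)$, for $j\in\mathbb F_{\Lambda^4}$.
- The **digest** is $\psi_o(z)$ from Fact 2.2, with $q=W_k^{20k}$, $h=q/W_k^{20}$ and $u=k+2$. It takes at most $\Lambda^{1+2/k}$ values.

Both are additive, so they can be updated when a symbol is appended in a known position. Put $\rho=W_k^{-19}$. Then $\rho^2q\ge1$, and every set $S$ of at most $\Lambda$ strings of equal length produces at least $(1-\rho)q|S|$ pairs $(o,\psi_o(z))$.

### 4.2 Layers and seeds

The nodes are arranged in *layers*, and the layers form a rooted tree. A **block** is a path of $2T+1$ layers. It consists of $T$ *rounds*, each a value layer followed by a test layer, and then an end layer. The rounds are grouped into $n^4$ *stages*. Each stage has one round for each polymatrix player.

Every block has a type and a *cost*. The root block has type $(1,0)$ and cost 1. Each test layer of a block of type $(i,l)$ has three further children, called **exits**.

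- The *short exit* multiplies the cost by $W$ and starts a block of the next type.
- Two *long exits*, numbered $\alpha=1,2$, multiply the cost by $\Lambda$ and start a block of type $(i+1,0)$.

If the new cost is at least $\Lambda^k$, the exit is instead a single **terminal layer**. A block of type $(i,l)$ has cost at least $\Lambda^{i-1}W_i^l$, so the required types always exist.

A **column seed** has the following coordinates: an element $j\in\mathbb F_{\Lambda^4}$, an element $o_i\in\mathbb F_q$ for each $i$, and a shift $\theta_{i,l}$ for each type. Inside a block of type $(i,l)$ we write $o=o_i$ and $\theta=\theta_{i,l}$.

A **row seed** is a pair of column seeds, with coordinates written $j^1,j^2$, and so on. A **link** chooses an index in $\{1,2\}$ for every coordinate. It thus turns a row seed into a column seed.

Exits *freeze* indices. The short exit freezes the index of $\theta$ to 1. Long exit $\alpha$ freezes the index of $\theta$ to $\alpha$ and that of $o$ to 1. A link is *allowed* in a layer if it respects all indices frozen on the way to that layer. The coordinates $j,o,\theta$ of the current block are never frozen.

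### 4.3 Nodes, moves and payoffs

A column node consists of a layer, a seed and a **state**. In a value layer its moves are the values $0,1/\Lambda,\dots,1$. The *history* $z$ is the string of symbols, under $\theta$, of the values played so far in the block. The state consists of a list of *outputs*, together with $\phi_j(z)$, $\psi_o(z)$ and the last symbol of $z$.

The list of outputs is initially empty. A short exit appends the last symbol to it, and a long exit appends the digest. Every exit resets $z$ to the empty string. The **label** is the list of outputs together with the frozen coordinates of the seed.

A row node has a layer and a seed, and is either *dead* or *live*. A live node stores, for each allowed link, the state that a column player with the linked seed would have after playing the same values. All these states have the same label. The row player thus has two histories $z^1,z^2$, for the shifts $\theta^1,\theta^2$.

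The row player starts live. It dies if it plays a value within $\Delta$ of a breakpoint of $\theta^1$ or $\theta^2$. In a test layer, a live row node has the moves *continue* and *quit*, and quitting leads to death. Death is permanent. All nodes whose moves have not been specified have one move. Only reachable nodes are kept.

Given a link, two nodes in the same layer **match** if the row node is live and its state for that link equals the column state. The following *rewards* are paid within each block, and they are added when more than one applies.

1. In the same value layer, with values $X$ and $Y$, both players receive $-K(X-Y)^2$ if their nodes match.
2. Suppose a live row node plays $X$ in the round of $v$, and the column plays $Y$ in the round of $v'$ of the same stage. Then the row receives $Xg_{vv'}(Y)$.
3. In the same test layer, continuing gives the row $\gamma-\mathbf 1[\text{no match}]$. Quitting gives 0.

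To obtain a flow game, let $\omega_\ell$ be the number of layers in the subtree rooted at $\ell$. A move in layer $\ell$ has one successor node in each child $\ell'$, and goes there with probability $\omega_{\ell'}/\omega_\ell$. With the remaining probability $1/\omega_\ell$, it goes to the root node of a uniformly random seed.

For moves $a,b$ in layers $\ell,\ell'$ of one block, draw a uniform row seed and a uniform allowed link, and set
$$U^i(a,b)=\frac{\mathbb E\big[\mathbf 1[\text{the seeds are those of }a,b]\cdot(\text{reward of player }i)\big]}{\Lambda\,\omega_\ell\,\omega_{\ell'}}.$$
All other payoffs are zero.

There are at most $\Lambda^6$ column seeds and fewer than $\Lambda/2$ layers. Costs are below $\Lambda^{k+1}$, and a branch has at most $k$ long exits and $B$ short exits. So a layer has at most $\Lambda^{k+4}$ lists of outputs. A row node also stores at most four fingerprints, four digests and two symbols. Each player therefore has at most $\Lambda^{k+43}$ moves. We duplicate a move in a terminal layer for each player, so that the monitored game is $m\times m$ with
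$$m=\Lambda^{k+44}.$$

## 5. Properties of the hard game.

In this section we show that each block either reveals a solution of the polymatrix game or makes the labels more spread out. We begin by removing the errors from the flow equations. Put $\zeta=m^{-3}$.

**Lemma 5.1:** There is an absolute constant $c_0$ for which the following holds with $\beta=m^{-c_0}$. From a $\beta^4$-CE $p$ of $\Gamma_\beta$ with $\operatorname{rank}_{\beta^4}(p)\le r$, one can compute in polynomial time a nonnegative matrix $R$ on pairs of moves such that:

- (a) For each pair of seeds and each pair of layers, $R$ has mass 1. For each fixed move of the opponent, all root nodes have equal mass, and any other node has the same mass as the moves in its parent layer that lead to it.
- (b) Under $R$, with a uniform row seed and a uniform allowed link, any rule for replacing moves within nodes gains at most $\zeta$ in expected reward, summed over pairs of layers.
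- (c) $\operatorname{rank}_\zeta(R)\le r$.

**Proof :** Let $Q$ be the $\eta$-solution from Lemma 3.1, where $\eta=7m\beta$.

Suppose a function $y$ on nodes satisfies $\|(D^i)^{\mathsf T}y\|_\infty\le1$. By induction from the leaves of the tree, every value of $y$ is within $m$ of the average of $y$ over the root nodes. Constants lie in the kernel of $(D^i)^{\mathsf T}$. Hence every nonzero singular value of $D^i$ is at least $m^{-3/2}$. If $\Pi_i$ is the orthogonal projection onto $\ker D^i$, it follows that $\Pi_1Q\Pi_2$ is within $2m^{5/2}\eta$ of $Q$.

For any move, choose one move at every node so that the given move is reached and played. The stationary distribution of this choice lies in $\ker D^i$ and gives the move mass at least $m^{-2}$. Averaging over moves gives a probability vector $f_i\in\ker D^i$ with all entries at least $m^{-3}$.

The matrix $\Pi_1Q\Pi_2+2m^9\eta f_1f_2^{\mathsf T}$ is then nonnegative and satisfies both flow equations exactly. Divide its entries by $\omega_\ell\omega_{\ell'}$ and rescale by a common factor to obtain $R$ satisfying (a). The errors in (b) and (c) are at most $\beta$ times a fixed power of $m$, so a large $c_0$ suffices. $\blacksquare$

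For layers $\ell,\ell'$ of one block, let $\mathbb P_{\ell,\ell'}$ be the law obtained by drawing a uniform row seed, a uniform allowed link, and then moves from $R$. We omit the subscripts when the layers are equal, and use the same notation in a terminal layer. Let $j',o',\theta'$ be the coordinates of the row seed that the link did not select. Lemma 5.1 has three consequences.

**Independence.** The law of a player's move depends only on its own seed and layer. So the row move is independent of the link, and the column move is independent of $j',o',\theta'$.

**Staircases.** A staircase is a sequence of pairs of layers, from the start of a block to its end, in which one player advances at each step. At each step, draw the next move at the successor node with probability proportional to $R$, keeping the opponent's move fixed. By (a), this gives two random paths whose joint law at every visited pair is $\mathbb P_{\ell,\ell'}$.

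**Tests.** Apply (b) to a set $S$ of continue moves, and to a set $S'$ of quit moves, in one test layer. This gives
$$\mathbb P(S,\text{no match})\le\gamma\mathbb P(S)+\zeta,\qquad\gamma\mathbb P(S')\le\mathbb P(S',\text{no match})+\zeta.\tag{2}$$
An exit preserves matches and conditions the link on an event of probability at least $1/4$. So every set $S$ of live row nodes in the first layer of an exit satisfies
$$\mathbb P(S,\text{no match})\le4\gamma^-\mathbb P(S)+4\zeta,\tag{3}$$
where $\gamma^-$ is the parameter of the parent block. In the root layer the nodes always match, so (3) holds with $\gamma^-=0$.

A label is **$w$-light** if the column has it with probability at most $w$. For the rest of this section, fix a block and a number $w>0$. Call the row **active** if it is live and has a $w$-light label. Let $M$ be the probability that it is active at the start of the block. We assume that
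$$M\ge1/N.$$

**Lemma 5.2:** Consider the value layer $\ell$ of a round of $v$. Assign a target $\tau\in[0,1]$ to each active row node, and a target $\tau'\in[0,1]$ to each column node with a $w$-light label. Let $\ell(v')$ be the value layer of $v'$ in the same stage, and put
$$G=\sum_{v'}\mathbb E_{\ell,\ell(v')}\big[(\tau-X)g_{vv'}(Y);\ \text{active}\big].$$
Then
$$G\le K\,\mathbb E[(\tau-\tau')^2;\ \text{active, match}]+W^{-6},\tag{4}$$
$$\mathbb P(\text{active, match},\ |X-Y|>\Delta)\le N^{-5}.\tag{5}$$

**Proof :** Let each of these nodes move its value one grid step towards its target, with probability equal to the distance from the target. The expected displacement of $X$ is $(\tau-X)/\Lambda$, and the expected squared displacement is at most $\Lambda^{-2}$. The same holds for $Y$ with $\tau'$. Adding the two inequalities from Lemma 5.1(b) and multiplying by $\Lambda$ gives
$$G+2K\,\mathbb E\big[(X-Y)^2-(X-Y)(\tau-\tau');\ \text{active, match}\big]\le\frac{2K}\Lambda+2\Lambda\zeta\le W^{-6}.$$
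Completing the square proves (4).

Now take all targets to be zero. Since $G\ge-n$, we get $\mathbb E[(X-Y)^2;\text{active, match}]\le n/K$. Markov's inequality proves (5), because $n/(K\Delta^2)=25nN^{-6}$. $\blacksquare$

**Lemma 5.3:** In every layer of the block, $\mathbb P(\text{active, no match})=O(\gamma M/T^4)$. The probability that the row starts active and dies within the block is $O(M/T^3)$.

**Proof :** Write $e$ for the first probability. Initially $e\le4\gamma M/T^4+4\zeta$ by (3). A test cannot increase $e$. In a value layer, suppose the nodes match, the row survives, and $|X-Y|\le\Delta$. Then the two symbols under $\theta$ are equal, so the match persists. By (5), each round adds at most $N^{-5}$ to $e$. This proves the first claim.

By (2), an active row quits in a given test with probability at most $(e+\zeta)/\gamma=O(M/T^4)$.

The row move is independent of the link. So the probability that an active row dies in a value layer is at most twice the probability that it plays within $\Delta$ of a breakpoint of $\theta'$. Outside an event of probability $e+N^{-5}$, this puts $Y$ within $2\Delta$ of such a breakpoint. For a given $Y$, at most one shift has this property, and $\theta'$ is independent of $Y$. Death in a value layer therefore has probability at most $2(e+N^{-5}+1/H)=O(M/T^4)$. Summing over the rounds proves the second claim. $\blacksquare$

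We now say when an exit **succeeds**. In its first layer the row must be live and have:

- for a long exit, a $(w/\Lambda)$-light label, with probability at least $W^{-10}$;
- for a short exit, a $(wT^3/W)$-light label, with probability at least $N^{-20}$.

Next we decode fingerprints. For a $w$-light label $\lambda$ and a shift $\theta$, define lists $\mathcal L_t(\lambda,\theta)$ by induction on $t$. The list $\mathcal L_0$ consists of the empty string. The *candidates* in round $t$ are all extensions of strings in $\mathcal L_{t-1}$ by one symbol. A state **holds** a candidate $z$ if $z$ is the only candidate with the stored fingerprint, and the stored digest and last symbol are also those of $z$. A candidate is **listed**, that is, put in $\mathcal L_t(\lambda,\theta)$, if
$$\mathbb P(\text{the column has label }\lambda\text{ and shift }\theta\text{, and holds }z)>w/\Lambda.$$
These events are disjoint, so $\sum_\theta|\mathcal L_t(\lambda,\theta)|\le\Lambda$ for $t\ge1$.

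Call $j$ *bad* for $\lambda$ if $\phi_j$ fails to be injective on the candidates for some $t$ and $\theta$. Two candidates collide for fewer than $T$ values of $j$. So at most $T^2H\Lambda^2(W+1)^2\le\Lambda^3$ of the $\Lambda^4$ values are bad.

An active row path is **regular** if neither $j^1$ nor $j^2$ is bad and both of its histories are listed. Each state of a regular row holds the corresponding history.

**Lemma 5.4:** Suppose no long exit of the block succeeds. Along any staircase, and for any $0\le t\le T$, the probability that the row is active but not regular after round $t$ is $O(W^{-9})$.

**Proof :** Let $S$ be the set of initial active nodes for which $j^1$ or $j^2$ is bad. By independence,
$$\tfrac12\mathbb P(S)\le\mathbb P(S,\ j'\text{ bad})\le\mathbb P(S,\text{no match})+1/\Lambda.$$
By (3), $\mathbb P(S)=O(1/\Lambda)$.

Otherwise, consider the first round after which the row is active and not regular. For some $\alpha$, all its states whose link selects $\theta^\alpha$ hold the same unlisted candidate $z$. Fix the round and $\alpha$, and let $S_1$ be the set of active continue moves with this property. It suffices to show that $\mathbb P(S_1)\le2W^{-10}$, since we may then sum over the $2T$ choices.

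At long exit $\alpha$, a move in $S_1$ receives the label $(\lambda,\theta^\alpha,o^1,\psi_{o^1}(z))$. Call a new label *heavy* if it is not $(w/\Lambda)$-light. Let $S_2\subseteq S_1$ consist of the moves whose new label is heavy. The exit does not succeed, so $\mathbb P(S_1\setminus S_2)<W^{-10}$.

With probability $1/4$ the link selects $\theta^\alpha$ and $o^2$, and then $o'=o^1$. Hence
$$\tfrac14\mathbb P(S_2)\le\mathbb P(S_2,\text{no match})+\sigma.$$
Here $\sigma$ is the probability that the column has a $w$-light label $\lambda$, holds an unlisted candidate $z$, and $(\lambda,\theta,o',\psi_{o'}(z))$ is heavy.

To bound $\sigma$, fix $(\lambda,\theta)$ and let $c\le w$ be its column probability. Let $\mathcal Y$ be the set of pairs $(o,y)$ for which $(\lambda,\theta,o,y)$ is heavy. Then $|\mathcal Y|\le c\Lambda/w\le\Lambda$.

Call $z$ *exceptional* if $(o,\psi_o(z))\in\mathcal Y$ for at least $2\rho q$ values of $o$. For a set $Z$ of at most $\Lambda$ exceptional strings, expansion gives
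$$(1-\rho)q|Z|\le|\mathcal Y|+(1-2\rho)q|Z|.$$
Thus $|Z|\le|\mathcal Y|/(\rho q)<\Lambda$, so this bound applies to the set of all exceptional strings. Each unlisted string has probability at most $w/\Lambda$. The exceptional ones therefore contribute at most $c/(\rho q)\le\rho c$ to $\sigma$. The others contribute at most $2\rho c$, because $o'$ is independent of the column move.

Summing over $(\lambda,\theta)$ gives $\sigma\le3\rho$. By (2), $\mathbb P(S_2)=O(\rho)$, which is less than $W^{-10}$. $\blacksquare$

The following lemma is the main step. It uses the failure of the short exits to choose targets on which the two players almost agree.

**Lemma 5.5:** Suppose no exit of the block succeeds. Then some stage of some listed string of length $T$, divided by $W$, is a profile $x$ with $\sum_v\operatorname{reg}_v(x)\le1/n$.

**Proof :** *Step 1: bins.* Fix a $w$-light label $\lambda$. At each short exit, at most $W/T^3$ new labels extending $\lambda$ fail to be $(wT^3/W)$-light. Let $Z(\lambda)$ be the set of symbols appended in these labels, over all $T$ short exits. Then $|Z(\lambda)|\le W/T^2$. No short exit succeeds, so after any round
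$$\Pr\big(\text{the row is active and }z^1\text{ has a symbol outside }Z(\lambda)\big)\le TN^{-20}.\tag{6}$$

For an offset $f\in\{0,\dots,W/T-1\}$, the *bin* of a symbol $y$ is $\lfloor(y+f)T/W\rfloor$. Call $f$ *admissible* for $\lambda$ if $y-1,y,y+1$ share a bin for every $y\in Z(\lambda)$. At most $2W/T^2$ offsets are excluded, so at least half are admissible.

*Step 2: a predictable stage.* Let $F$ be the event that, in the end layer, the row is active, the nodes match, and the column holds a listed string $z$. By Lemmas 5.3 and 5.4,
$$\mathbb P(F)=M\big(1-O(T^{-3})\big).$$
Draw $(\lambda,z)$ conditional on $F$, and then draw a uniform admissible offset $f$. Write $\mathbb E^*$ for expectation in this experiment.

Given $(\lambda,f)$, the binned string takes at most $\Lambda$ values. By the chain rule, there is a stage whose bins have entropy at most $n^{-4}\ln\Lambda$, conditional on $\lambda$, $f$ and all earlier bins. Fix this stage. Let $z^-$ be the part of $z$ before it, and let $\bar z\in[0,1]^n$ be the part in it, divided by $W$.

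For each possible value of the conditioning data, take the most likely bins for this stage. Choose a listed string with those bins, and let $x$ be its part in this stage, divided by $W$. The entropy of a distribution, in nats, is at least one minus its largest probability. Hence $\|x-\bar z\|_\infty\le1/T$, except with probability at most $n^{-4}\ln\Lambda$.

Define $\tau_v(\lambda,z^-)$ to be the average, over admissible $f$, of a pure best reply of $v$ to $x$. Use 0 in place of the best reply where $x$ is undefined. Then
$$\mathbb E^*\operatorname{reg}_v(x)\le\mathbb E^*\big[(\tau_v(\lambda,z^-)-\bar z_v)g_v(\bar z)\big]+O(n^{-3}\ln\Lambda).\tag{7}$$

Suppose two prefixes differ by at most 1 in each position. At most $T$ offsets bin them differently, so their values of $\tau_v$ differ by at most $2T^2/W$. The values are equal if one of the prefixes has all its symbols in $Z(\lambda)$.

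*Step 3: the deviation.* Apply Lemma 5.2 in the round of $v$ in the chosen stage. A column node that holds a listed string uses the target $\tau_v$, evaluated on the prefix of that string. A row node does the same with its state for the link whose unfrozen indices are all 1. The remaining nodes use target 0.

If a regular row matches the column, the two prefixes differ by at most 1 in each position. By (4), (6) and Lemma 5.4,
$$G\le K\Big(\frac{4T^4}{W^2}\cdot TN^{-20}+O(W^{-9})\Big)+W^{-6}=O(N^{-7}).\tag{8}$$

*Step 4: comparing (7) and (8).* Fix $v'$, and take a staircase through the pair of value layers of $v$ and $v'$ in this stage. Let $F^*\subseteq F$ be the event that, in addition, the row ends regular and the column holds a listed string after every round.

We claim that the row starts active and $F^*$ fails with probability $O(M/T^2)$. Lemmas 5.3 and 5.4 bound the probabilities of death, irregularity and a final mismatch. It remains to treat the column after a given round. When both players are in that layer, the probability that the row is active and the column holds no listed string is $O(M/T^4)$, by the same lemmas. Moving the row to another layer changes this probability by at most the probability that an active row dies, which is $O(M/T^3)$. Our staircase pairs each column layer with some row layer. A union bound over the rounds proves the claim.

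On $F^*$, the final string $z$ is the row's true history for the linked shift. It is also the column's true history. Indeed, if the true history was listed after one round, it is a candidate in the next, and a state cannot hold a different candidate with the same fingerprint.

Hence, on $F^*$, we have $|X-\bar z_v|\le1/W$ and $|Y-\bar z_{v'}|\le1/W$. Moreover, the row's target is within $2T^2/W$ of $\tau_v(\lambda,z^-)$. The law in the end layer is the same for every staircase, so summing over $v'$ gives
$$\mathbb E^*\big[(\tau_v(\lambda,z^-)-\bar z_v)g_v(\bar z)\big]=G/M+O(n/T^2).$$
Combine this with (7), (8) and $M\ge1/N$, and sum over $v$. We obtain
$$\mathbb E^*\sum_v\operatorname{reg}_v(x)=O(n^{-2}\ln\Lambda).$$
Since $\Lambda$ is a fixed power of $n$, this is below $1/n$ for large $n$. $\blacksquare$

## 6. Hardness theorems.

In this section we apply Lemma 5.5 along a branch of the tree, and then combine the result with Theorem 3.1.

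**Theorem 6.1:** There is an absolute constant $C_0$ such that, for every fixed $\delta\in(0,1)$, the following problem is PPAD-hard. Given an $m\times m$ game, find an $\varepsilon$-CE $p$ with $\operatorname{rank}_\varepsilon(p)\le m^{1-\delta}$, where $\varepsilon=m^{-C_0}$.

**Proof :** Take $C_0=4c_0$, and choose $k$ with $51/(k+44)\le\delta$. Build the game of section 4 from an instance of Fact 2.1. Then $m^{1-\delta}\le r$, where $r=\Lambda^{k-7}$. Given $p$, compute $R$ by Lemma 5.1.

In the root block, the assumption of section 5 holds with $w=1$ and $M=1$. If some exit succeeds, follow it, and replace $w$ by the threshold in the definition of success. The choice of the numbers $N_{i,l}$ ensures that $M\ge1/N$ in the new block. If we reach a block where no exit succeeds, Lemma 5.5 solves the polymatrix instance. All the probabilities and lists involved can be computed in polynomial time.

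It remains to show that we cannot reach a terminal layer. Suppose we do. The cost there is at least $\Lambda^k$, and at most $B$ short exits were taken. So $w\le w^*=T^{3B}\Lambda^{-k}$. With probability at least $W_k^{-10}$, the row is live and has a $w^*$-light label. By (3), with probability at least $W_k^{-10}/2$, the column also has the same label.

Now draw the two seeds independently and uniformly. There are at most $\Lambda^6$ column seeds, so this agreement still has probability at least $W_k^{-10}/(2\Lambda^6)$. For $w^*$-light labels $\lambda,\lambda'$, define under this law
$$A(\lambda,\lambda')=\frac1{w^*}\Pr(\text{the row is live with label }\lambda,\ \text{the column has label }\lambda').$$
The matrix $A$ is nonnegative, its column sums are at most 1, and
$$\operatorname{tr}A\ge\frac{\Lambda^{k-6}}{2T^{3B}W_k^{10}}\ge4r.$$

In the definition of $A$, replace $R$ by the matrix of rank at most $r$ from Lemma 5.1(c). The result $A'$ has rank at most $r$. The absolute entrywise differences between $A$ and $A'$ sum to at most $m^2\zeta/w^*\le1$. So the absolute column sums of $A'$ are at most 2, and its eigenvalues have modulus at most 2. Therefore $\operatorname{tr}A\le2r+1$, a contradiction. $\blacksquare$

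**Theorem 6.2:** There is an absolute constant $C$ for which the following holds. Fix $\delta\in(0,1)$. Let $\varepsilon(m)\in(0,m^{-C}]$ be rational and computable in time polynomial in $m$. For each $m$, let $\mathcal C_m$ be any codebook of length at most
$$m^{2-\delta}\log_2(1/\varepsilon(m)).$$
Then finding an $\varepsilon(m)$-CE of a given $m\times m$ game within distance $\varepsilon(m)$ of $\mathcal C_m$ is PPAD-hard under randomized polynomial-time reductions. The reduction makes one query and has exponentially small failure probability.

**Proof :** We may assume $C_0\ge4$. Put $C=32C_0$. Let $G$ be a large $d\times d$ instance of Theorem 6.1 with $\delta/2$ in place of $\delta$. Put $m=2d+1$ and $\varepsilon=\varepsilon(m)$.

Let $\xi$ be the smallest power of $1/2$ with $\xi^{16}\ge\varepsilon$. For large $m$ we have $\xi^{32}\le\varepsilon$, and hence $\xi\le m^{-C_0}$. It follows that $|\mathcal C_m|\le\xi^{-rd}$ for
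$$r=\lceil32m^{2-\delta}/d\rceil\le d^{1-\delta/2}.$$
Query the game $G'$ of Theorem 3.1. With probability at least $1-\xi^d$, every valid answer yields a $\xi$-CE $\bar p$ of $G$ with $\operatorname{rank}_\xi(\bar p)\le r$. This solves the instance $G$. $\blacksquare$

The exponent 2 cannot be improved. Linear programming followed by rounding solves the problem for a codebook of length $O(m^2\log(1/\varepsilon))$. Nor is the hardness due to a lack of solutions. Rounding the two strategies of a Nash equilibrium shows that one codebook of length $O(m\log(1/\varepsilon))$ serves every game.

We can now answer the question in the introduction.

**Corollary 6.1:** Let $\delta$ and $\varepsilon$ be as in Theorem 6.2. Let $F_m$ map $[0,1]^{d_m}$ to joint distributions, where $d_m\le m^{2-\delta}$. Suppose $F_m$ does not depend on the game and is $(1/\varepsilon)$-Lipschitz in the maximum norm. Then finding an $\varepsilon$-CE in the image of $F_m$ is PPAD-hard under randomized reductions.

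**Proof :** Apply $F_m$ to a grid of spacing at most $\varepsilon^2$. This gives a codebook of size at most $\varepsilon^{-3d_m}$, and every point of the image is within $\varepsilon$ of it. Apply Theorem 6.2 with $\delta/2$ in place of $\delta$. $\blacksquare$

This also limits descent methods. Finding an approximate stationary point of a smooth, efficiently computable function on a polytope lies in the class CLS [18]. Suppose such points of some objective always yielded, in polynomial time, an $\varepsilon$-CE in the image of $F_m$. Then all of PPAD would reduce to CLS under randomized reductions.

The situation is different for coarse correlated equilibria. Their polytope has only $2m$ incentive constraints, so linear programming finds a point with at most $2m+1$ nonzero entries. The coarse and the correlated penalties of [5] have the same zeros on product distributions, but they behave very differently once the family is enlarged.

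## 7. Summary and directions for future work.

We have shown that product distributions cannot be replaced by any tractable family with $m^{2-\delta}$ parameters, at a sufficiently small inverse-polynomial accuracy, unless PPAD has randomized polynomial-time algorithms. The proof reduces every concise family to low approximate rank, and then shows that approximate rank $m^{1-\delta}$ is hard.

Three questions remain. The degree of the polynomial in our reduction grows very quickly with $1/\delta$, and we do not know whether a logarithmic factor can be saved from $m^2$. The constant $C$ is large, and the trade-off between description length and coarser accuracy is open. Finally, randomness is used only in Theorem 3.1, and it may be removable for explicit algebraic families.

## References

[1] J. Nash. Non-cooperative games. *Annals of Mathematics* 54, 1951.

[2] C. Daskalakis, P. Goldberg and C. Papadimitriou. The complexity of computing a Nash equilibrium. *SIAM J. Computing* 39, 2009.

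[3] X. Chen, X. Deng and S.-H. Teng. Settling the complexity of computing two-player Nash equilibria. *J. ACM* 56, 2009.

[4] R. Aumann. Subjectivity and correlation in randomized strategies. *J. Mathematical Economics* 1, 1974.

[5] V. G. Yaji and S. Bhatnagar. A bi-convex optimization problem to compute Nash equilibrium in n-player games and an algorithm. arXiv:1504.06828, 2015.

[6] D. Foster, N. Golowich and S. Kakade. Hardness of independent learning and sparse equilibrium computation in Markov games. *ICML*, 2023.

[7] B. Peng and A. Rubinstein. The complexity of approximate (coarse) correlated equilibrium for incomplete information games. arXiv:2406.02357, 2024.

[8] I. Anagnostides, A. Kalavasis and T. Sandholm. Computational lower bounds for regret minimization in normal-form games. arXiv:2411.01721, 2024.

[9] On the computation of sparse equilibria in normal-form games. arXiv:2612.12219, 2026.

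[10] I. Anagnostides, C. Daskalakis, G. Farina, N. Golowich, T. Sandholm and B. H. Zhang. Fixed sets and the hardness of computing correlated equilibria. arXiv:2610.28141, 2026.

[11] A. Soleymani, P. Jaillet, G. Farina and A. Rafiey. Settling the support complexity of correlated equilibria. arXiv:2611.20362, 2026.

[12] P. Raghavendra and N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*, 2012.

[13] Y. Babichenko. Query complexity of approximate Nash equilibria. *J. ACM* 63, 2016.

[14] V. Guruswami, C. Umans and S. Vadhan. Unbalanced expanders and randomness extractors from Parvaresh–Vardy codes. *J. ACM* 56, 2009.

[15] M. Cheraghchi and P. Indyk. Nearly optimal deterministic algorithm for sparse Walsh–Hadamard transform. *ACM Trans. Algorithms* 13, 2017.

[16] A. Rubinstein. Inapproximability of Nash equilibrium. *SIAM J. Computing* 47, 2018.

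[17] V. Shoup. New algorithms for finding irreducible polynomials over finite fields. *Mathematics of Computation* 54, 1990.

[18] J. Fearnley, P. Goldberg, A. Hollender and R. Savani. The complexity of gradient descent: CLS = PPAD ∩ PLS. *J. ACM* 70, 2023.
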